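# SYSTEMS OF VARIATIONAL INEQUALITIES WITH CONSTRAINTS: WHICH OF THEM ADMIT A CONVERGENT ALGORITHM, AND AT WHAT RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all problems formed from finitely many independent nonexpansive mappings (equivalently, maximal monotone operators) on a real Hilbert space and any number of linear equations with scalar coefficients. These include common solution problems and systems of variational inequalities with constraints. A solution is assumed to exist, and algorithms are deterministic and access the mappings only by evaluation. To the linear equations we attach a function $\Phi$, defined by finite-dimensional semidefinite programs. We prove that an algorithm converging for all such data in every Hilbert space exists if and only if $\Phi(0)=0$. In that case there is a strongly convergent algorithm whose residual after $n$ evaluations is $O(\Phi(1/n))$, or is geometrically small if $\Phi$ vanishes near $0$. In infinite dimensions, no algorithm with uniformly bounded iterates has a worst-case residual of smaller order than $\Phi(1/n)$. Every rational number in $(0,\frac12]$ occurs as an optimal exponent. We also characterize the problems whose residual can be made small when unbounded iterates are allowed.

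*2020 Mathematics Subject Classification.* 47H09, 47J20, 47J25, 90C22, 90C60.

*Key words and phrases.* System of variational inequalities, common solution problem, nonexpansive mapping, strong convergence, optimal rate, semidefinite programming.

## 1. Introduction

Let $H$ be a real Hilbert space. A mapping $T:H\to H$ is nonexpansive if $\|Ta-Tb\|\le\|a-b\|$ for all $a,b\in H$. A mapping $F$ is $\zeta$-inverse-strongly monotone if $I-2\zeta F$ is nonexpansive. By Minty's theorem [14], the formula $T=2(I+A)^{-1}-I$ is a bijection between maximal monotone operators and nonexpansive mappings, and
$$b\in Aa\iff a-b=T(a+b).\tag{1.1}$$
Monotone variational inequalities, convex minimization problems and mixed equilibrium problems can therefore be written as equations involving nonexpansive mappings.

Given a nonempty closed convex set $C\subset H$, Ceng, Wang and Yao [5] considered the system
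$$\begin{cases}\langle\nu_1F_1b+a-b,\,z-a\rangle\ge0,&\forall z\in C,\\ \langle\nu_2F_2a+b-a,\,z-b\rangle\ge0,&\forall z\in C,\end{cases}$$
for $(a,b)\in C\times C$. If $F_j$ is $\zeta_j$-inverse-strongly monotone and $0<\nu_j\le2\zeta_j$, it has the form $b=T_1a$, $a=T_2b$ with $T_1,T_2$ nonexpansive. Ceng, Plubtieng, Wong and Yao [4] added equilibrium, variational inequality, minimization and fixed point constraints. Assuming that the constrained problem has a solution, they proved strong and weak convergence of a hybrid steepest-descent method, under a further hypothesis on its iterates. A small problem of this kind is
$$b=T_1a,\qquad a=T_2b,\qquad a=T_3a,\qquad b=T_4b.\tag{1.2}$$

Convergent algorithms are known for many other combinations, including common solutions of variational inequalities [6], structured systems of inclusions [7, 3] and certain compositions of monotone operators [18]. These results give sufficient conditions. We ask which combinations admit a convergent algorithm at all, and what the best rate is for each.

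Let $E=E_1\times\cdots\times E_m$, where $E_i=\mathbf R^{n_i}$. A *format* is any linear subspace $V\subset E\times E$. Write $H_i=E_i\otimes H=H^{n_i}$ and $V_H=V\otimes H$. Thus $V_H$ consists of the pairs $(x,y)$ with entries in $H$ that satisfy the linear equations defining $V$. Given nonexpansive mappings $T_i:H_i\to H_i$, put $Tx=(T_1x_1,\dots,T_mx_m)$. The problem is to find a point of
$$\Omega=\{v=(x,y)\in V_H:\ y=Tx\},\tag{1.3}$$
assuming $\Omega\ne\emptyset$. There is no restriction on $\dim V$, so (1.3) may be overdetermined or underdetermined. For (1.2), $V$ consists of the pairs $x=(a,b,a,b)$, $y=(b,a,a,b)$. The *residual* of $v\in V_H$ is $\operatorname{res}(v)=\|y-Tx\|$.

A *method* is a deterministic rule, which may depend on $V$ and $H$. At step $n$ it chooses a query $x$ from the earlier answers, receives $Tx$, and produces an iterate $v_n\in V_H$. It is *linear* if the entries of its queries and iterates lie in the span of finitely many starting vectors and the entries of the answers received.

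A *direction* of $V$ is an element of $V_H$ for some $H$. For $\delta\in[0,1]$, its *slacks* are
$$s_i^\delta(v)=(1+\delta)\|x_i\|^2-\|y_i\|^2 .$$
The direction is *$\delta$-admissible* if all its slacks are nonnegative. Put
$$\sigma_i(\delta)=\max\{s_i^\delta(v):\ v\text{ is }\delta\text{-admissible},\ \|v\|\le1\}.\tag{1.4}$$
The adjoint format is
$$V^*=\{(p,q):\ \langle p,y\rangle=\langle q,x\rangle\ \ \forall(x,y)\in V\}.$$
Let $I_1$ be the set of indices $i$ such that some $0$-admissible direction $(p,q)$ of $V^*$ has $p_i\neq0$. Let $I_2\subset I_1$ be the set of $i$ such that some such direction has $\|q_i\|<\|p_i\|$. Define
$$\Phi(\delta)=\sum_{i\in I_1}\sigma_i(\delta)+\sum_{i\in I_2}\sqrt{\sigma_i(\delta)}.\tag{1.5}$$

We prove that every format falls into exactly one of three cases.

1. If $\sigma_i(0)=0$ for all $i\in I_1$, that is, if $\Phi(0)=0$, then a linear method converges strongly whenever $\Omega\neq\emptyset$ (Theorem 3.1). Its rate is geometric if $\Phi$ vanishes near $0$. Otherwise its rate is $\Phi(1/n)$, which is optimal in infinite dimensions among methods with uniformly bounded iterates (Theorem 4.2).
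2. If $\sigma_i(0)=0$ on $I_2$ but not on $I_1$, then no method always converges, even weakly, in a nonseparable space. No linear method does so in any infinite-dimensional space (Theorem 4.3). Nevertheless, if there is a solution in the unit ball, residual $\varepsilon$ can be reached with $\varepsilon^{-O(1)}$ evaluations (Theorem 5.1).
3. If $\sigma_i(0)>0$ for some $i\in I_2$, then in infinite dimensions the worst-case residual of every method stays bounded away from zero.

For the single equation $x=Tx$ we have $\Phi(1/n)\asymp1/n$. This recovers the order of Lieder's bound [13] for Halpern's iteration [11], and of the matching lower bound of Park and Ryu [17]. The semidefinite programs of [9, 12] analyze a given algorithm, whereas (1.4) depends only on the problem. Ryu's impossibility theorem [19] concerns a restricted class of splitting schemes. Our use of diagonal multipliers for a system and its adjoint comes from robust control; see [16].

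The lower bounds treat the $T_i$ as arbitrary and unrelated. Further structure, such as being gradients, may permit better algorithms. We do not consider the additional task, treated in [4], of solving a variational inequality over $\Omega$.

## 2. Preliminaries

The letters $c$ and $M$ denote positive constants that depend only on $V$ and may change from line to line. We put $r=2\dim E$. For positive weights $d_i$ let $\|x\|_d^2=\sum_id_i\|x_i\|^2$. The mapping $T$ is nonexpansive in each of these norms.

Matrices act on $E\otimes H$ by tensoring with the identity. An inequality between quadratic forms on $V$ remains true on $V_H$. The *restriction* of a format $V$ to a set $B$ of indices is $\{(x_B,y_B):(x,y)\in V\}$.

Fix an orthonormal basis of $V$. A direction $v$ is then a tuple of vectors, with Gram matrix $\operatorname{Gr}(v)$. Its slacks are linear functions of $\operatorname{Gr}(v)$, and $\|v\|^2=\operatorname{tr}\operatorname{Gr}(v)$. Every positive semidefinite matrix of this size is the Gram matrix of a direction over $\mathbf R^r$. Hence (1.4) is a semidefinite program with compact feasible set. It follows that $\sigma_i$ is nondecreasing, $0\le\sigma_i\le2$, and $\sigma_i(\delta)\to\sigma_i(0)$ as $\delta\downarrow0$. Slacks add under orthogonal sums $v\oplus v'\in V_{H\oplus H'}$.

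**Lemma 2.1** (see [2, 8]). *Sets defined from polynomial inequalities by logical connectives and quantifiers over real variables are semialgebraic. A semialgebraic family of nonempty subsets of $\mathbf R^m$ has a semialgebraic selection. A semialgebraic function $g:(0,1]\to[0,\infty)$ either vanishes near $0$ or satisfies $g(\delta)\sim\gamma\delta^e$ as $\delta\downarrow0$, with $\gamma>0$ and $e\in\mathbf Q$.*

In particular, the last assertion applies to $\sigma_i$ and $\Phi$.

**Lemma 2.2** (see [13]). *Let $G$ be a nonexpansive self-mapping of a Hilbert space with a fixed point $\bar x$, and let $\xi^{j+1}=\frac1{j+2}\xi^0+\frac{j+1}{j+2}G\xi^j$. Then $\|\xi^j-G\xi^j\|\le2\|\xi^0-\bar x\|/(j+1)$.*

**Lemma 2.3.** *Let $W$ be a format.*

(i) *Let $t_i\ge0$ and $\beta\in\mathbf R$. Suppose that $\sum_it_is_i^\delta(w)<\beta$ for every $\delta$-admissible direction of norm one. Then there are $d_i\ge t_i$ such that $\sum_id_is_i^\delta(w)\le\beta\|w\|^2$ for all directions $w$.*

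(ii) *If $W$ has no nonzero $0$-admissible direction, there are $d_i>0$ and $\theta\in(0,1)$ such that $\|x\|_d\le\theta\|y\|_d$ for all directions $(x,y)$.*

*Proof.* We may assume $W\ne\{0\}$. The set $\mathcal S\subset\mathbf R^m$ of slack vectors of unit directions is compact and convex. Consider the continuous functions
$$g_k(s)=\min_{u\in[0,k]^m}\langle t+u,s\rangle .$$
They decrease with $k$, and at each point of $\mathcal S$ they are eventually less than $\beta$. By compactness, $g_k<\beta$ on $\mathcal S$ for some $k$. The minimax theorem gives $u\ge0$ with $\langle t+u,s\rangle<\beta$ on $\mathcal S$. This proves (i).

For (ii), apply (i) with $\delta=0$, $t_i=1$ and $\beta=-1$, for which the hypothesis is vacuous. We obtain $\|x\|_d^2\le\|y\|_d^2-\|y\|^2$. □

The next lemma is a demiclosedness principle for several mappings, in the spirit of [1].

**Lemma 2.4.** *Suppose that every $0$-admissible direction of a format $W$ has $s_i^0=0$ for all $i$. Then the solution set of (1.3) for $W$ is closed and convex. If $w^k\in W_H$, $w^k\rightharpoonup w$ and $\operatorname{res}(w^k)\to0$, then $w$ is a solution.*

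*Proof.* The difference of two solutions is $0$-admissible. Thus each $T_i$ preserves the distance between the two corresponding points, and so is affine on the segment joining them. This proves convexity. Closedness is clear.

For the last assertion, pass to a subsequence along which $\operatorname{Gr}(w^k-w)\to\operatorname{Gr}(w')$ for some direction $w'$. We have $\|y_i^k-T_ix_i\|\le\|x_i^k-x_i\|+o(1)$. By weak convergence,
$$\|y_i^k-T_ix_i\|^2=\|y_i^k-y_i\|^2+\|y_i-T_ix_i\|^2+o(1).$$
Hence $\|y_i-T_ix_i\|^2\le s_i^0(w')$ for every $i$. Therefore $w'$ is $0$-admissible, its slacks vanish, and $y=Tx$. □

## 3. Strong convergence criterion

**Theorem 3.1.** *Let $V$ be a format with $\Phi(0)=0$. Then either $\Phi$ vanishes near $0$, or $\Phi(\delta)\asymp\delta^\kappa$ for a rational $\kappa\in(0,1]$.*

*Moreover, there are $M>0$, $\theta\in(0,1)$ and a linear method, all depending only on $V$, with the following property. For every real Hilbert space $H$ and all nonexpansive $T_1,\dots,T_m$ with $\Omega\neq\emptyset$, the iterates converge strongly to a point of $\Omega$, and for all $n\ge1$,*
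$$\|v_n\|\le M\operatorname{dist}(0,\Omega),\qquad \operatorname{res}(v_n)\le M\big(\Phi(1/n)+\theta^n\big)\operatorname{dist}(0,\Omega).$$

*Proof.* Let $B$ be the set of indices with $\sigma_i(\delta)=O(\Phi(\delta))$ as $\delta\downarrow0$, and let $N$ be its complement. Then $I_1\subset B$. For $j\in N$, Lemma 2.1 gives $\sigma_j(\delta)>0$ for $\delta>0$ and $\Phi=o(\sigma_j)$. The proof has six steps.

**Step 1.** We show that the equations indexed by $N$ can be split off as a contraction.

Let $v=(x,y)\in V$ have $\|v\|=1$ and $y_B=0$. Let $w$ be the orthogonal sum of maximizers in (1.4) for the indices $j\in N$. Put
$$\tau=\min\big(\{1\}\cup\{\sigma_j(\delta):j\in N\}\big).$$
The direction $w\oplus\sqrt\tau\,v$ is $\delta$-admissible and has squared norm at most $m+1$. For $i\in B$ this yields
$$\tau\|x_i\|^2\le(m+1)\sigma_i(\delta)=O(\Phi(\delta))=o(\tau).$$
Thus $x_B=0$. Consequently there is a matrix $P$ with $x_B=Py_B$ on $V$.

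Now let $(p,q)$ be a direction of $V^*$ with $\|q_j\|\le\|p_j\|$ for all $j\in N$. The pair $(P^{\top}q_B,q_B)$, extended by zero, is also a direction of $V^*$. Subtracting it gives a $0$-admissible direction with the same components on $N$. Since $N\cap I_1=\emptyset$, we get $p_N=q_N=0$.

We may therefore apply Lemma 2.3 (ii) to the restriction of $V^*$ to $N$. It gives weights $e_j>0$ and $\theta<1$ such that $\|p_N\|_e\le\theta\|q_N\|_e$ on $V^*$. Extend the linear map $q_N\mapsto p_N$ to the whole space without increasing its norm, and let $K$ be the transpose of the extension. Then $\langle p_N,z\rangle=\langle q_N,Kz\rangle$ on $V^*$. Hence
$$\|Kz\|_{1/e}\le\theta\|z\|_{1/e}\quad\text{and}\quad(Kz,z)\in V\qquad\forall z\in\textstyle\prod_{j\in N}E_j,\tag{3.1}$$
where $(Kz,z)$ is extended by zero on $B$.

**Step 2.** We examine the restriction $W$ of $V$ to $B$.

By (3.1) there is a linear lifting $L:W\to V$ that preserves the components on $B$ and has $y_N=0$. It takes $\delta$-admissible directions to $\delta$-admissible directions. The functions (1.4) for $W$ therefore satisfy
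$$\sigma_i^W\le M\sigma_i,\qquad i\in B.\tag{3.2}$$
In particular, Lemma 2.4 applies to $W$. Let $w^*=(x^*,y^*)$ be the solution of least norm for $W$, and put $D=\|w^*\|\le\operatorname{dist}(0,\Omega)$.

If $p$ is orthogonal to the $y$-parts of all elements of $V$, then $(p,0)\in V^*$, and so $p_i=0$ for $i\notin I_2$. Taking orthogonal complements, we obtain:
$$\text{for }i\in B\setminus I_2,\text{ every }y\text{ supported on the block }i\text{ is the }y\text{-part of some }w\in W_H\text{ with }\|w\|\le M\|y\|.\tag{3.3}$$

Until Step 6 we work with $W$ and write $T$ for $(T_i)_{i\in B}$.

Suppose first that $W$ has no nonzero $0$-admissible direction. After increasing $\theta<1$ if necessary, Lemma 2.3 (ii) gives $\|x\|_d\le\theta\|y\|_d$ on $W_H$. Then $W$ has no nonzero $\delta$-admissible direction for small $\delta$, so $\Phi$ vanishes near $0$. From $(x,y)\in W_H$, pass to the element $(x^+,y^+)\in W_H$ minimizing $\|y^+-Tx\|_d$. We have
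$$\|y^+-y^*\|_d\le\|Tx-Tx^*\|_d\le\theta\|y-y^*\|_d.$$
Let $w^k$ be the result of $2^k$ such steps from $0$. Then $\|w^k-w^*\|$ and $\operatorname{res}(w^k)$ are at most $M\theta^{2^k}D$, and we proceed directly to Step 6.

Otherwise, take a nonzero $0$-admissible direction of $W$. It has $x\ne0$ and $s_i^\delta\ge\delta\|x_i\|^2$. By (3.2) and the definition of $B$, $\Phi(\delta)\ge c\delta$. Thus $\Phi(\delta)\asymp\delta^\kappa$ with $\kappa\in(0,1]$ rational. We assume this in Steps 3–5.

**Step 3.** We construct a regularized problem for each $\delta\in(0,1]$.

Put $t_i=\delta^{-2\kappa}$ for $i\in I_2$ and $t_i=\delta^{-\kappa}$ for $i\in B\setminus I_2$. By (3.2), $\sum_it_i\sigma_i^W(\delta)$ is bounded. Lemma 2.3 (i), followed by division by a constant, gives weights $d=d(\delta)$ such that
$$d_i\ge ct_i,\qquad(1+\delta)\|x\|_d^2\le\|y\|_d^2+\|w\|^2\quad\forall w=(x,y)\in W_H.\tag{3.4}$$
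By Lemma 2.1 we may choose $d(\delta)$ semialgebraic. Define
$$\Psi\xi=\operatorname*{argmin}_{w=(x,y)\in W_H}\big(\|y-T\xi\|_d^2+\|w\|^2\big),$$
and let $G\xi$ be the $x$-part of $\Psi\xi$. Computing $\Psi\xi$ requires one evaluation of $T$ and multiplication by a fixed matrix.

The minimization is an orthogonal projection of $(T\xi,0)$ onto the subspace $\{(y,w):w=(x,y)\in W_H\}$. By (3.4),
$$(1+\delta)\|G\xi-G\xi'\|_d^2\le\|T\xi-T\xi'\|_d^2\le\|\xi-\xi'\|_d^2 .$$
So $G$ is a contraction.

Fix $\xi$, write $w=(x,y)=\Psi\xi$, and put $\varepsilon=3\delta^{-1}\|\xi-x\|_d^2$. The Pythagorean theorem gives
$$\|y-y^*\|_d^2+\|w-w^*\|^2+\|y-T\xi\|_d^2+\|w\|^2=\|y^*-T\xi\|_d^2+D^2 .$$
By (3.4), the first two terms add up to at least $(1+\delta)\|x-x^*\|_d^2$. Also,
$$\|y^*-T\xi\|_d^2\le\|\xi-x^*\|_d^2\le(1+\tfrac\delta2)\|x-x^*\|_d^2+\varepsilon .$$
Therefore
$$\tfrac\delta2\|x-x^*\|_d^2+\|y-T\xi\|_d^2+\|w\|^2\le D^2+\varepsilon.\tag{3.5}$$

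For $i\in I_2$, this gives $\|y_i-T_i\xi_i\|\le M\delta^\kappa\sqrt{D^2+\varepsilon}$. For $i\in B\setminus I_2$, use the optimality condition
$$\langle y-T\xi,y'\rangle_d+\langle w,w'\rangle=0\qquad\forall w'=(x',y')\in W_H.$$
By (3.3) we can take for $y'$ the $i$th block of $y-T\xi$. We get $d_i\|y_i-T_i\xi_i\|\le M\|w\|$, which gives the same bound. Finally, since $\kappa\le1$,
$$\|T_i\xi_i-T_ix_i\|\le\sqrt{\delta\varepsilon/d_i}\le M\delta^\kappa\sqrt\varepsilon .$$
Altogether,
$$\operatorname{res}(w)\le M\delta^\kappa\sqrt{D^2+\varepsilon}.\tag{3.6}$$

**Step 4.** We define the iteration for $W$ and bound its residual.

Let $\delta_k=2^{-k}$, and let $d^k,\Psi_k,G_k$ correspond to $\delta_k$. By Lemma 2.1 there is $\mu\ge1$ with $\delta_kd_i^k\le\mu\,\delta_{k-1}d_i^{k-1}$ for all $i$ and all $k\ge1$. Fix an integer $\ell\ge\sqrt{96\mu}$. Start with $w^0=(x^0,y^0)=0$, and for $k\ge1$ put
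$$\begin{cases}\xi^0=x^{k-1},\\[2pt] \xi^{j+1}=\frac1{j+2}\xi^0+\frac{j+1}{j+2}G_k\xi^j,\qquad0\le j<\ell2^k,\\[2pt] w^k=(x^k,y^k)=\Psi_k\xi^{\ell2^k}.\end{cases}\tag{3.7}$$

Let $\bar x^k$ be the fixed point of $G_k$, and let $\bar w^k=\Psi_k\bar x^k$. Set
$$\alpha_k=\delta_k\|x^k-x^*\|_{d^k}^2,\qquad\bar\alpha_k=\delta_k\|\bar x^k-x^*\|_{d^k}^2 .$$
From (3.5) and (3.6) with $\varepsilon=0$,
$$\bar\alpha_k\le2(D^2-\|\bar w^k\|^2),\qquad\operatorname{res}(\bar w^k)\to0.\tag{3.8}$$

Let $\varepsilon_k$ be the value of $\varepsilon$ in the last line of (3.7). Lemma 2.2 gives
$$\varepsilon_k\le\frac{12}{\ell^2}\,\delta_k\|x^{k-1}-\bar x^k\|_{d^k}^2\le\frac{24}{\ell^2}(\mu\alpha_{k-1}+\bar\alpha_k)\le\frac{\alpha_{k-1}+\bar\alpha_k}4.\tag{3.9}$$
Inserting this in (3.5), we find
$$\alpha_k\le2(D^2-\|w^k\|^2)+\tfrac12\alpha_{k-1}+\tfrac12\bar\alpha_k.\tag{3.10}$$
Since $\alpha_0\le MD^2$ and $\bar\alpha_k\le2D^2$, both $\alpha_k$ and $\varepsilon_k$ are at most $MD^2$. By (3.5) and (3.6),
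$$\|w^k\|\le MD,\qquad\operatorname{res}(w^k)\le M2^{-\kappa k}D.\tag{3.11}$$

**Step 5.** We show that $w^k\to w^*$.

By Lemma 2.4, all weak cluster points of the bounded sequences $\{w^k\}$ and $\{\bar w^k\}$ are solutions for $W$. Hence $\liminf\|w^k\|\ge D$ and $\liminf\|\bar w^k\|\ge D$. By (3.8), $\bar\alpha_k\to0$. Then (3.10) gives $\limsup\alpha_k\le\frac12\limsup\alpha_k$, so $\alpha_k\to0$.

Now (3.9) and (3.5) imply $\limsup\|w^k\|\le D$. The only solution of norm at most $D$ is $w^*$. Thus $w^k\rightharpoonup w^*$ and $\|w^k\|\to\|w^*\|$, which gives strong convergence.

**Step 6.** We restore the equations indexed by $N$.

For $w\in W_H$, let $\hat x(w)$ be the component $x_N$ of $Lw$. By (3.1), the mapping
$$z\mapsto T_N(\hat x(w)+Kz)$$
is a $\theta$-contraction in $\|\cdot\|_{1/e}$. Its fixed point $z(w)$ is a Lipschitz function of $w$. After computing $w^k$, apply this mapping $2^k$ times with $w=w^k$, starting from $0$. Call the result $z^k$, and put
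$$v^k=Lw^k+(Kz^k,z^k)\in V_H.$$
The restriction of $v^k$ to $B$ is $w^k$.

Since $\|T0\|\le2\operatorname{dist}(0,\Omega)$, we have $\|v^k\|\le M\operatorname{dist}(0,\Omega)$. Both $\|z^k-z(w^k)\|$ and the residual of $v^k$ on $N$ are at most $M\theta^{2^k}\operatorname{dist}(0,\Omega)$. Hence $v^k$ converges strongly, and its limit lies in $\Omega$.

The first $k$ stages use $O(2^k)$ evaluations. Let $v_n$ be the last $v^k$ completed within $n$ evaluations, or $0$ if there is none. The stated bounds follow after enlarging $M$ and $\theta<1$. □

## 4. Optimality of the rate and necessity of the criterion

Fix $o\in I_1$. Choose a $0$-admissible direction $(p,q)$ of $V^*$ over $\mathbf R^r$ with $\|p\|\le1$ and $p_o\ne0$. If $o\in I_2$, choose it with $\|q_o\|<\|p_o\|$.

Let $H=\mathbf R^r\oplus H'$, and write the points of $H_i$ as $(u,a)$ with $u\in E_i\otimes\mathbf R^r$ and $a\in H_i'$. Suppose that the mappings $S_i:H'_i\to H'_i$ are nonexpansive and that $\chi:H'_o\to\mathbf R$ satisfies
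$$\|S_oa-S_ob\|^2+|\chi(a)-\chi(b)|^2\le\|a-b\|^2.\tag{4.1}$$
Define
$$T_o(u,a)=\Big(\sqrt{\|u\|^2+\chi(a)^2}\,\frac{p_o}{\|p_o\|},\ S_oa\Big),\qquad T_i(u,a)=\Big(\frac{\langle q_i,u\rangle}{\|p_i\|^2}\,p_i,\ S_ia\Big)\quad(i\ne o).\tag{4.2}$$
The first component of $T_i$ is taken to be $0$ if $p_i=0$.

**Lemma 4.1.** *The mappings (4.2) are nonexpansive. A solution $(x,y)\in V_{H'}$ for the $S_i$ with $\chi(x_o)=0$ is a solution for the $T_i$. If $v=(x,y)\in V_H$, $x_o=(u,a)$ and $t=|\chi(a)|>0$, then*
$$\operatorname{res}(v)\ge\max\Big\{\frac{\|p_o\|\,t^2}{2\|v\|+t},\ \ t\sqrt{\|p_o\|^2-\|q_o\|^2}\Big\}.\tag{4.3}$$

*Proof.* Nonexpansiveness follows from (4.1) and $\|q_i\|\le\|p_i\|$. The second assertion follows by setting $u=0$. For the third, note that
$$\operatorname{res}(v)\ge\langle p,Tx-y\rangle=\langle p,Tx\rangle-\langle q,x\rangle .$$
The terms with $i\neq o$ cancel, so
$$\operatorname{res}(v)\ge\|p_o\|\sqrt{\|u\|^2+t^2}-\|q_o\|\,\|u\| .$$
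The first bound follows from $\|q_o\|\le\|p_o\|$ and $\|u\|\le\|v\|$. The second is the Cauchy–Schwarz inequality in $\mathbf R^2$. □

**Theorem 4.2.** *For every format $V$ there is $c>0$ with the following property. Let $H$ be infinite-dimensional, and fix a method and $n\ge1$. Then there are nonexpansive $T_1,\dots,T_m$, with a solution of norm at most one, for which*
$$(1+\|v_n\|)\operatorname{res}(v_n)\ge c\,\Phi(1/n).$$
*For each $o\in I_2$ there are also such mappings with $\operatorname{res}(v_n)\ge c\sqrt{\sigma_o(1/n)}$.*

*Proof.* We combine Lemma 4.1 with a shift operator and the resisting oracle technique of [15]; compare [17]. Put $\delta=1/n$ and $\rho=(1+\delta)^{-1/2}$. Let $o\in I_1$ have $\sigma:=\sigma_o(\delta)>0$. Indices with $\sigma_o(\delta)=0$ require no argument.

**Step 1.** We construct the mappings.

Let $(\xi,\eta)$ be a maximizer in (1.4) over $\mathbf R^r$ for the index $o$. Define
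$$U_iu=\frac{\langle\xi_i,u\rangle}{\|\xi_i\|^2}\,\eta_i ,$$
with $U_i=0$ if $\xi_i=0$. Then $U_i\xi_i=\eta_i$ and $\rho\|U_i\|\le1$.

Write $H=\mathbf R^r\oplus H'$ with $H'=\mathbf R^r\otimes\mathcal H$, where $\mathcal H$ is infinite-dimensional. For an orthonormal sequence $\{h_j\}_{j\ge1}$ in $\mathcal H$, put
$$\Sigma h=\sum_j\langle h,h_j\rangle h_{j+1},\qquad h^*=\sqrt{1-\rho^2}\sum_j\rho^{j-1}h_j,\qquad\hat h=\Sigma^{n+1}h^* .$$
Then $\|h^*\|=\|\hat h\|=1$, $\langle h^*,\hat h\rangle=\rho^{n+1}$ and $h^*=\rho\Sigma h^*+\sqrt{1-\rho^2}\,h_1$. Define
$$S_ia=\rho(U_i\otimes\Sigma)a+\sqrt{1-\rho^2}\,\eta_i\otimes h_1,\qquad\chi(a)=\frac{\rho\sqrt\sigma}{\|\xi_o\|^2}\langle\xi_o\otimes h^*-a,\ \xi_o\otimes\hat h\rangle .$$
Condition (4.1) holds because $\rho^2\|\eta_o\|^2+\rho^2\sigma=\|\xi_o\|^2$. By Lemma 4.1, the point $(\xi\otimes h^*,\eta\otimes h^*)$ is a solution for (4.2). Its norm is at most one.

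**Step 2.** We choose the sequence $\{h_j\}$ while the method runs.

Each query has finitely many components in $\mathcal H$. Take any unit vector $h_1$. On receiving the $j$th query, $j\le n$, choose $h_{j+1}$ orthogonal to $h_1,\dots,h_j$ and to all components of the first $j$ queries. Once $v_n$ has been produced, choose the remaining vectors orthogonal to the components of all $n$ queries and of $v_n$.

The vector $\hat h$ lies in the closed span of $\{h_j:j\ge n+2\}$. Hence $\chi$ has the value $t=\rho^{n+2}\sqrt\sigma$ at every query and at $v_n$. Moreover, the $j$th answer involves only $h_1,\dots,h_{j+1}$. Thus each answer can be given when it is requested, and it agrees with the final mappings.

Since $(1+1/n)^{n+2}\le8$, we have $\sigma/8\le t^2\le2$. By (4.3), $(1+\|v_n\|)\operatorname{res}(v_n)\ge c\sigma$, and $\operatorname{res}(v_n)\ge c\sqrt\sigma$ if $o\in I_2$. Choosing $o$ to correspond to the largest term in (1.5) completes the proof. □

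**Theorem 4.3.** *Let $V$ be a format with $\Phi(0)>0$, and fix a method.*

(i) *Suppose that $H$ is nonseparable, or that $H$ is infinite-dimensional and the method is linear. Then there are nonexpansive $T_1,\dots,T_m$ with $\Omega\ne\emptyset$ such that no weak cluster point of $\{v_n\}$ belongs to $\Omega$.*

(ii) *Suppose that $\dim H=r(k+1)$ and $n+1<2^k$. Then there are nonexpansive mappings, with a solution of norm at most one, for which $(1+\|v_n\|)\operatorname{res}(v_n)\ge c$.*

*Proof.* Choose $o\in I_1$ with $\sigma:=\sigma_o(0)>0$. Define $(\xi,\eta)$ and $U_i$ as above, now with $\delta=0$, and write $H=\mathbf R^r\oplus(\mathbf R^r\otimes\mathcal H)$. For $h\in\mathcal H$ with $\|h\|\le1$, use (4.2) with
$$S_i=U_i\otimes I,\qquad\chi_h(a)=\sqrt\sigma\,\min\Big\{\frac14,\ \frac{\|a-\xi_o\otimes h\|}{\|\xi_o\|}\Big\}.$$
Condition (4.1) holds, and $(\xi\otimes h,\eta\otimes h)$ is a solution. By (4.3), every solution has $\xi_o\otimes h$ as the $H'$-part of $x_o$. We first run the method with the constant function $\chi=\sqrt\sigma/4$ in place of $\chi_h$.

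(i) The components of all queries and iterates lie in a proper closed subspace of $\mathcal H$. In the nonseparable case this holds because there are countably many. For a linear method it holds because the components stay in the finite-dimensional span of those of the starting vectors.

Choose a unit vector $h$ orthogonal to this subspace. Then $\chi_h=\sqrt\sigma/4$ at every query, so the run with $\chi_h$ is the same. At every weak cluster point, $x_o$ is orthogonal to $\xi_o\otimes h$. Such a point is not a solution.

(ii) By comparison of volumes, a maximal $\frac12$-separated subset of the unit ball of $\mathcal H=\mathbf R^k$ has at least $2^k$ points. At any given $a$, the value $\chi_h(a)$ differs from $\sqrt\sigma/4$ for at most one of these points $h$. Hence, for some $h$, the function $\chi_h$ equals $\sqrt\sigma/4$ at all $n$ queries and at $v_n$. Apply (4.3). □

**Remark 4.4.** By Theorems 3.1 and 4.3, the condition $\Phi(0)=0$ is necessary and sufficient for the existence of an always convergent method in every Hilbert space. The condition is the same for weak and for strong convergence. It is determined by finitely many semidefinite programs whose size depends only on $V$.

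## 5. Criterion for approximate solvability

When $\Phi(0)>0$, Theorem 4.2 may still allow small residuals at points of large norm. We now determine when they can be found. The proof linearizes the nonexpansiveness inequalities, in the manner of Fitzpatrick's representation of monotone operators [10].

**Theorem 5.1.** *Let $V$ be a format, and consider nonexpansive $T_1,\dots,T_m$ having a solution of norm at most one.*

(i) *Suppose that $\sigma_i(0)=0$ for all $i\in I_2$. Then, in every Hilbert space and for every $\varepsilon\in(0,\frac12]$, there is a method that finds $v\in V_H$ with $\operatorname{res}(v)\le\varepsilon$ using at most $\varepsilon^{-M}$ evaluations.*

(ii) *Otherwise, in an infinite-dimensional space, every method has worst-case residual at least $c$ at every step.*

*Proof.* Part (ii) follows from the last assertion of Theorem 4.2. For (i), let $\delta>0$ be small. Call a quantity *moderate* if it is at most $\delta^{-M}$.

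**Step 1.** We choose multipliers for the adjoint format.

Let $\sigma_i^*$ be the functions (1.4) for $V^*$. Taking the maximum over directions $w$ of $V$, put
$$\tau_i(\delta)=\max\{s_i^0(w):\ \|w\|\le1,\ s_j^0(w)\ge-\delta\ \ \forall j\}.$$
By compactness, as $\delta\downarrow0$ we have $\tau_i(\delta)\to0$ for $i\in I_2$, and $\sigma_i^*(\delta)\to0$ for $i\notin I_2$. By Lemma 2.1, these functions are $O(\delta^a)$ for some rational $a\in(0,1]$.

Lemmas 2.3 (i) and 2.1 now give moderate weights with $d_i\ge c$ on $I_2$ and $d_i\ge c\delta^{-a}$ off $I_2$, such that
$$(1+\delta)\|p\|_d^2\le\|q\|_d^2+\|(p,q)\|^2\qquad\forall(p,q)\in V^* .$$
Extend the linear map $(q,(p,q))\mapsto p$ without increasing its norm, and transpose it. We obtain matrices $K$ and $J$ with
$$\|Kz\|_{1/d}^2+\|Jz\|^2\le(1+\delta)^{-1}\|z\|_{1/d}^2,\qquad\langle p,z\rangle-\langle q,Kz\rangle=\langle(p,q),Jz\rangle$$
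for all $z$ and all $(p,q)\in V^*$. Since $V^\perp=\{(-q,p):(p,q)\in V^*\}$, the identity gives $\operatorname{dist}((Kz,z),V)\le\|Jz\|$.

**Step 2.** We associate a trial point with each $\bar v=(\bar x,\bar y)$ in the unit ball of $V_H$.

The mapping $x\mapsto\bar x+K(Tx-\bar y)$ is a $(1+\delta)^{-1/2}$-contraction in $\|\cdot\|_{1/d}$. Since $\|T0\|\le2$, its fixed point has moderate norm. At the fixed point, Step 1 with $z=Tx-\bar y$ gives
$$\operatorname{dist}((x,Tx),V_H)^2\le\|Tx-\bar y\|_{1/d}^2-\|x-\bar x\|_{1/d}^2+\delta,\tag{5.1}$$
even without the term $\delta$. Both sides have moderate Lipschitz constants on balls of moderate radius. A moderate number of Picard steps therefore yields a point $x$ of moderate norm satisfying (5.1).

**Step 3.** We search for a suitable $\bar v$.

Give symmetric matrices the Frobenius norm, and consider the closed convex set
$$\mathcal C=\{(\bar v,X):\ \bar v\in V_H,\ X\succeq\operatorname{Gr}(\bar v),\ \operatorname{tr}X\le1\}.$$
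Regard $s_i^0$ as a linear function of Gram matrices. For a query $x$, put
$$f_{x,i}(\bar v,X)=\|T_ix_i-\bar y_i\|^2-\|x_i-\bar x_i\|^2-s_i^0\big(X-\operatorname{Gr}(\bar v)\big).$$
The quadratic terms in $\bar v$ cancel, so $f_{x,i}$ is affine. If $v^*$ is a solution with $\|v^*\|\le1$, then $(v^*,\operatorname{Gr}(v^*))\in\mathcal C$, and every $f_{x,i}$ is nonpositive there.

Start from $(0,0)$. At the current point $(\bar v,X)\in\mathcal C$, compute $x$ as in Step 2, and evaluate $f_{\bar x,i}$ and $f_{x,i}$ for all $i$. If one of these functions $f$ exceeds $\delta$, replace $(\bar v,X)$ by its projection onto $\mathcal C\cap\{f\le0\}$ and repeat.

Each projection decreases the squared distance to $(v^*,\operatorname{Gr}(v^*))$ by at least $\delta^2/\|\nabla f\|^2$. That squared distance is initially at most $2$, and $\|\nabla f\|$ is moderate. Hence the process stops after a moderate number of evaluations.

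At termination, $X-\operatorname{Gr}(\bar v)=\operatorname{Gr}(w)$ for a direction $w$ with $\|w\|\le1$. The inequalities $f_{\bar x,i}\le\delta$ give $s_i^0(w)\ge-\delta$ for all $i$. Thus $s_i^0(w)\le M\delta^a$ on $I_2$, while $s_i^0(w)\le1$ for all $i$. The inequalities $f_{x,i}\le\delta$ and (5.1) now yield
$$\operatorname{dist}((x,Tx),V_H)^2\le\delta+\sum_i\frac{s_i^0(w)+\delta}{d_i}\le M\delta^a .$$
The projection of $(x,Tx)$ onto $V_H$ has residual at most twice this distance. Take $\delta=c\,\varepsilon^{2/a}$. □

## 6. Examples

We use the following observation repeatedly. If $y_i=y_j$ on $V$ for two distinct indices, then both belong to $I_2$: take $q=0$, $p_i=-p_j\neq0$, and all other blocks of $p$ zero.

**Example 6.1.** For the constrained system (1.2), the slacks add up to $2\delta(\|a\|^2+\|b\|^2)$, and they are equal when $a=b$. Thus $\sigma_i\asymp\delta$ for every $i$. All four indices lie in $I_2$, so the optimal rate is $n^{-1/2}$.

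Now delete the equation $a=T_2b$. The first index still lies in $I_2$, and a direction with $a\ne0=b$ shows that $\sigma_1(0)>0$. By Theorem 5.1 (ii), no method can now guarantee a small residual in infinite dimensions. Removing an equation has made the problem intractable.

**Example 6.2.** Consider $0\in Aa$, $a\in Bz$, with $A$ and $B$ maximal monotone. By (1.1), the format is $x=(a,z+a)$, $y=(a,z-a)$. Hence $\sigma_1(0)=0<\sigma_2(0)$. The adjoint is given by $q_1=p_1-2p_2$ and $q_2=p_2$, so $I_1=\{1,2\}$ and $I_2=\{1\}$. Theorems 4.3 and 5.1 (i) both apply. Thus the intermediate case occurs.

**Example 6.3.** Let $A,B_1,B_2$ be maximal monotone and let $F$ be $1$-inverse-strongly monotone. Consider
$$-u\in Aa,\qquad u=Fa,\qquad u\in B_1z,\qquad u\in B_2z .$$
The slacks are
$$-4\langle a,u\rangle+\delta\|a-u\|^2,\qquad4\langle a,u\rangle-4\|u\|^2+\delta\|a\|^2,\qquad4\langle z,u\rangle+\delta\|z+u\|^2\ \ (\text{twice}).$$
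On $\delta$-admissible directions of norm at most one, adding the first two shows that $\|u\|^2=O(\delta)$. It also shows that $\sigma_1$ and $\sigma_2$ are $O(\delta)$. Hence $\sigma_3=\sigma_4=O(\sqrt\delta)$. This order is attained, after normalization, by orthonormal $a,z$ and $u=\frac12\sqrt\delta\,z$. Since $3,4\in I_2$, the optimal rate is $n^{-1/4}$.

**Example 6.4.** Every rational $\kappa\in(0,\frac12]$ occurs. The construction adapts the chains of quadratic inequalities used for error bounds in semidefinite programming [20].

Write $\kappa=a/(2b)$ with integers $1\le a\le b$, and take the unknown $w=(w_0,\dots,w_b)$. For a quadratic form $Q(w)=\|Pw\|^2-\|P'w\|^2$, with square matrices $P,P'$, the equation $T(Pw,w)=(P'w,w)$ has slack
$$Q(w)+\delta(\|Pw\|^2+\|w\|^2).$$
Impose two such equations for each of the forms
$$\|w_a\|^2,\qquad-\|w_b\|^2,\qquad\pm\big(\langle w_{j-1},w_{j+1}\rangle-\|w_j\|^2\big)\quad(0<j<b).$$
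All indices lie in $I_2$. On $\delta$-admissible directions of norm at most one, every slack except those of the first form is $O(\delta)$. Moreover,
$$\|w_b\|^2\le M\delta,\qquad\|w_j\|^2\le\|w_{j-1}\|\|w_{j+1}\|+M\delta\quad(0<j<b).$$

Put $t_j=\|w_j\|+\sqrt{M\delta}$. Then $t_j^2\le4t_{j-1}t_{j+1}$, so the sequence $2^{j^2}t_j$ is log-convex. Interpolating between $j=0$ and $j=b$ gives $\|w_a\|^2=O(\delta^{a/b})$. This order is attained by the scalars $w_j=c\,\delta^{j/(2b)}$. Hence $\Phi(\delta)\asymp\delta^\kappa$, and the optimal rate is $n^{-\kappa}$.
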